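\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title[Optimal groupwise regularization in high dimension]{Distributionally Robust Groupwise Regularization: the Optimal Radius and its Limit Law in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Group Square Root Lasso solves a distributionally robust problem whose radius is the square of the regularization parameter. Blanchet and Kang select this radius as a quantile of the Robust Wasserstein Profile (RWP) function. They found its limit law in fixed dimension and an upper bound in high dimension. We determine the square root of the RWP function within a factor of two, for every norm and every data set. For correlated Gaussian predictors and errors of finite variance, we then obtain its exact leading order in high dimension, together with its limit law when the groups have a fixed size. As the signal grows, this law passes from a Gumbel distribution, through an explicit one-parameter family, to a point mass. For the square-root Lasso with Gaussian errors, $B=\|\beta^*\|_1/\sigma\ge1$, $B^2=o(d)$ and $B\log d=o(\sqrt n)$, the optimal radius at every confidence level satisfies
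\[
n\delta_n^*=2\log(d/B^2)-5\log\log(d/B^2)+\log(\pi^3/64)+o(1).
\]
The earlier prescription can exceed the optimum by an unbounded factor.
\end{abstract}
\maketitle

\section{Introduction}

The Group Lasso \cite{YL} keeps or discards predictors in prescribed blocks. Its square-root version, the Group Square Root Lasso (GSRL) of \cite{BLS}, shares with the square-root Lasso \cite{BCW} the property that it can be tuned without knowing the noise level. Blanchet and Kang \cite{BK} represented GSRL as a Distributionally Robust Optimization (DRO) problem, and used the representation to define an optimal regularization parameter. The purpose of this paper is to evaluate that parameter when the number of predictors is large.

To state the problem, consider data $(X_i,Y_i)\in\R^d\times\R$, $1\le i\le n$, with empirical distribution $P_n$. Suppose that $Y_i=X_i^T\beta^*+e_i$, where the errors have variance $\sigma^2$. The coordinates are divided into $m$ groups of sizes $g_1,\dots,g_m$. For $x\in\R^d$ we write $x_j$ for the subvector in group $j$ and $|x_j|$ for its Euclidean length. The GSRL norm and its dual are
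\begin{equation}\label{norm}
\|x\|=\sum_{j=1}^m\sqrt{g_j}\,|x_j|,\qquad \|x\|_*=\max_{j\le m}\frac{|x_j|}{\sqrt{g_j}}.
\end{equation}
For the transport discrepancy $\mathcal D_c$ recalled in Section \ref{S2}, Theorem 1 of \cite{BK} reads
\[
\min_\beta\sup_{P:\mathcal D_c(P,P_n)\le\delta}\E_P^{1/2}(Y-X^T\beta)^2
=\min_\beta\Big\{\E_{P_n}^{1/2}(Y-X^T\beta)^2+\sqrt\delta\,\|\beta\|\Big\}.
\]
The optimal radius $\delta_n^*$ is the least one for which, with probability $1-\alpha$, some model in the ball has $\beta^*$ as a risk minimizer. It is the $1-\alpha$ quantile of the Robust Wasserstein Profile (RWP) function $R_n(\beta^*)$.

Theorem 3 of \cite{BK} identifies the limit law of $nR_n(\beta^*)$ for fixed $d$ and bounds it stochastically by
\begin{equation}\label{old}
\frac{\E e^2}{\Var|e|}\,\|W\|_*^2,\qquad W\sim\mathcal N(0,\Sigma),
\end{equation}
where $\Sigma$ is the covariance of the centered predictors. Theorem 5 there gives an upper bound of the same form for growing $d$, under a weak sparsity condition. The regularization parameter recommended in \cite{BK} is computed from \eqref{old}.

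We improve these results as follows. Put $B=\|\beta^*\|/\sigma$ and, for groups of equal size $g$, put $L=\log\big(d/(g+B^2)\big)$.
\medskip

\textbf{I)} For every norm and every data set, $\sqrt{R_n}$ is determined within a factor of two by a scalar equation (Theorem \ref{T1}). The same theorem replaces the factor $\E e^2/\Var|e|$ in \eqref{old} by the best possible constant, which is one, with no sparsity condition.

\textbf{II)} Even with constant one, \eqref{old} is not sharp in high dimension. For Gaussian predictors we find the exact leading order, allowing unequal and growing groups (Theorem \ref{T2}). For equal groups, the single growth condition $L/g\to\infty$ gives
\[
\delta_n^*\sim\Big(\frac{gn}{2L}+B^2\Big)^{-1}.
\]

\textbf{III)} Our main result (Theorem \ref{T3}) is the limit law of $nR_n(\beta^*)$ for fixed $g$, when $L\to\infty$ and $BL=o(\sqrt n)$. It evaluates $n\delta_n^*$ up to an additive $o(1)$. The answer does not depend on $\Sigma$ and depends on $\beta^*$ only through $B$. Once $BL\to\infty$, it does not depend on the confidence level either.
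\medskip

Section \ref{S2} contains the finite-sample result and Section \ref{S3} the asymptotic ones, together with a data-driven rule. All proofs are in the appendices.

We end this introduction with the related literature. The RWP function is due to Blanchet, Kang and Murthy \cite{BKM}, whose Theorem 7 is the high-dimensional upper bound for the square-root Lasso. Along with \cite{BK}, it is the closest earlier result. Higher-order expansions in fixed dimension, for a Mahalanobis cost, are obtained in \cite{LBGN}. For the norm \eqref{norm} in growing dimension we know of no earlier matching lower bound or limit law. Other works choose the radius with different aims: out-of-sample bounds \cite{MRVW,WLM}, in-sample error bounds \cite{SVR}, or estimation error when $d$ is proportional to $n$ \cite{ASD}.

Several of our tools come from elsewhere. The RWP function is an analogue of the backward error of least squares, and the perturbations behind Theorem \ref{T1} adapt those of Stewart \cite{St} and of Wald\'en, Karlson and Sun \cite{WKS}. A displacement proportional to the residual also gives the worst-case distribution in \cite{MRVW}. The distance from a Gaussian vector to a scaled subdifferential is central to the Lasso analysis of \cite{OTH}. We use the convex form \cite{TOH} of Gordon's comparison theorem, and our Poisson approximation follows the normal comparison method of Berman \cite{Be}.

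\section{Optimal Transport and the RWP Function}\label{S2}

\subsection{Defining the discrepancy and the criterion}

In this section $\|\cdot\|$ is any norm on $\R^d$ and $\|\cdot\|_*$ is its dual. This covers all the groupwise norms of \cite{BK}. Let $c((x,y),(x',y'))$ equal $\|x-x'\|_*^2$ if $y=y'$ and $\infty$ otherwise. Let $\mathcal D_c(P,Q)$ be the infimum of the expected cost over couplings of $P$ and $Q$. Following \cite{BKM,BK}, define
\begin{align*}
R_n(\beta)&=\inf\big\{\mathcal D_c(P,P_n):\E_P[X(Y-X^T\beta)]=0\big\},\\
\delta_n^*&=\inf\big\{\delta:\Pr(R_n(\beta^*)\le\delta)>1-\alpha\big\},
\end{align*}
where $\alpha\in(0,1)$ is fixed.

\subsection{Finite-sample bounds for every norm}

Fix $\beta$, and put $e=Y-X^T\beta$ and $\sigma_n^2=\E_{P_n}e^2$. If $\sigma_n=0$ then $R_n(\beta)=0$, so assume $\sigma_n>0$. For $\lambda\ge0$ let
\[
V(\lambda)=\inf_{\zeta\in\R^d}\Big\{\E_{P_n}^{1/2}(e-X^T\zeta)^2+\lambda\|\zeta\|\Big\},\qquad
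D(\lambda)=\sqrt{\sigma_n^2-V(\lambda)^2}.
\]
Thus $V$ is the value of the regularized problem fitted to the residuals. The function $D$ is continuous and nonincreasing. It vanishes at $\lambda_1=\|\E_{P_n}[Xe]\|_*/\sigma_n$, which is the pivotal score of \cite{BCW,BLS}.

\begin{theorem}[RWP function in finite samples]\label{T1}
If $\beta=0$, then $R_n(\beta)=\lambda_1^2$. If $\beta\ne0$, let $\lambda_0\ge0$ be the unique root of $D(\lambda)=\lambda\|\beta\|$. Then
\[
\lambda_0\le\sqrt{R_n(\beta)}\le\min_{\lambda\ge0}\Big\{\lambda+\frac{D(\lambda)}{\|\beta\|}\Big\}
\le\min\Big\{2\lambda_0,\ \lambda_1,\ \frac{\sigma_n}{\|\beta\|}\Big\}.
\]
\end{theorem}

Take $\beta=\beta^*$, with centered i.i.d.\ errors independent of centered i.i.d.\ predictors. For fixed $d$ and finite variances, $n\lambda_1^2$ converges in law to $\|W\|_*^2$. For Gaussian predictors it has exactly that law, given the errors, for all $n$ and $d$. Hence the factor in \eqref{old} can be deleted, and the case $\beta^*=0$ shows that no smaller constant works. The deleted factor is $\pi/(\pi-2)$ for Gaussian errors and is infinite for errors equal to $\pm\sigma$.

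\section{Optimal Regularization in High Dimension}\label{S3}

\subsection{The model}

From now on the norm is \eqref{norm} and $n\to\infty$. The dimension, the groups, $\Sigma$, $\beta^*$ and $\sigma$ may vary with $n$. Throughout this section we assume the following.
\begin{itemize}
\item The $X_i$ are i.i.d.\ $\mathcal N(0,\Sigma)$. The diagonal blocks $\Sigma_{jj}$ are identity matrices, and the eigenvalues of $\Sigma$ lie in $[1/\Lambda,\Lambda]$ for a fixed $\Lambda\ge2$.
\item The $e_i/\sigma$ are i.i.d.\ from a fixed law with mean zero and variance one, and are independent of the $X_i$.
\end{itemize}
Nothing is assumed about the support of $\beta^*$.

\subsection{Leading order for general groups}

Let $g_0=\min_jg_j$, and let $\chi_g$ be the length of a standard Gaussian vector in $\R^g$. Define
\[
F(t)=\sum_{j=1}^m\E\big(\chi_{g_j}-\sqrt{g_j}\,t\big)_+^2,
\]
and let $t_n>0$ be the unique root of $F(t)=(g_0+B^2)t^2$.

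\begin{theorem}[Leading order of the RWP function]\label{T2}
Suppose that either
\begin{enumerate}
\item[(a)] $t_n\to\infty$, or
\item[(b)] $g_0\to\infty$, $g_0+B^2=o(d)$ and $B^2=o(n)$.
\end{enumerate}
Then
\begin{equation}\label{first}
\Big(\frac n{t_n^2}+B^2\Big)R_n(\beta^*)\longrightarrow1\quad\text{in probability},
\end{equation}
and so $\delta_n^*\sim(n/t_n^2+B^2)^{-1}$.

If all groups have size $g=g(n)$ and $L\to\infty$, then $t_n^2$ is asymptotic to the root $x\ge1$ of $x-1-\log x=2L/g$. In that case \eqref{first} holds whenever $L/g\to\infty$ or $B^2=o(n)$.
\end{theorem}

For example, take $g=1$ and Gaussian errors. The rule based on \eqref{old} gives $n\delta\sim\frac{2\pi}{\pi-2}\log d$. When $d=n^2$ and $B=n^{1/4}$ this is about $11\log n$, whereas $n\delta_n^*\sim3\log n$. When $d=n$ and $B^2=n/\log n$ it is of order $\log n$, whereas $n\delta_n^*\sim2\log\log n$.

\subsection{The limit law}

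Let all groups have the same fixed size $g$, and put
\[
a_n=2\log m+(g-2)\log L-2\log\Gamma(g/2),\qquad
\kappa=\sqrt{\frac2\pi}\,\frac{\E|e_1|}{\sigma},\qquad
\theta_n=\frac{2\kappa BL}{\sqrt g}.
\]
Let $E_1,E_2,\dots$ be i.i.d.\ standard exponential variables, and let $N_x$ be an independent Poisson variable with mean $e^{-x/2}$. For $\theta\ge0$ define
\[
\Psi_\theta(x)=\Pr\big(E_1^2+\dots+E_{N_x}^2\le\theta^2\big),\qquad x\in\R.
\]
This is a continuous and strictly increasing distribution function. In particular, $\Psi_0(x)=\exp(-e^{-x/2})$ is a Gumbel law.

\begin{theorem}[Limit law of the RWP function in high dimension]\label{T3}
Suppose that $L\to\infty$ and $BL=o(\sqrt n)$.
\begin{enumerate}
\item[(i)] If $\theta_n\to\theta\in[0,\infty)$, then $\Pr(gnR_n(\beta^*)-a_n\le x)\to\Psi_\theta(x)$ for all $x$, and
\[
gn\delta_n^*=a_n+\Psi_\theta^{-1}(1-\alpha)+o(1).
\]
\item[(ii)] If $\theta_n\to\infty$, then $gnR_n(\beta^*)=a_n-2\log(\theta_n^2/2)+o_P(1)$, and
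\[
gn\delta_n^*=a_n-2\log(\theta_n^2/2)+o(1)\quad\text{for every }\alpha\in(0,1).
\]
\end{enumerate}
\end{theorem}

Case (ii) applies whenever $B$ is bounded away from zero. Taking $g=1$ and $\kappa=2/\pi$ gives the formula in the abstract. The absolute moment $\E|e_1|$, which multiplies the leading term in \eqref{old}, enters the true value only through the constant term.

The idea of the proof is as follows. Since the cost is a maximum over groups, the movement already paid for in the groups with large scores can be repeated, at no extra cost, in the groups supporting $\beta^*$. This changes the residuals, which in turn lowers the largest scores. When $\theta_n\to\infty$, about $\theta_n^2/2$ scores are lowered, and their fluctuations average out.

\subsection{Setting the parameter from data}

The formulas involve $B$, but at leading order a rough estimate is enough. For groups of equal size, fix $\eps>0$ and proceed in two steps.
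\begin{enumerate}
\item Fit GSRL with parameter $\lambda^\circ=3\sqrt{2\log m/(gn)}$. Let $\hat\beta$ be a solution and $\hat\sigma^2$ its mean squared residual.
\item Use the regularization parameter $\hat\delta^{1/2}$, where
\[
\hat\delta=\frac{2(1+\eps)}{gn}\log\frac{d}{g+\|\hat\beta\|^2/\hat\sigma^2}.
\]
\end{enumerate}

\begin{corollary}\label{C1}
If $L/g\to\infty$ and $B^2\log m=o(gn)$, then $\Pr(R_n(\beta^*)\le\hat\delta)\to1$. If also $\Pr(\|\hat\beta\|\ge c\|\beta^*\|)\to1$ for some $c>0$, then $\hat\delta/\delta_n^*\to1+\eps$ in probability.
\end{corollary}

\section{Conclusion and Extensions}

We have evaluated the criterion of \cite{BK} in high dimension, where only upper bounds were available. Optimality here refers to that criterion, and we make no claim about prediction error. Theorem \ref{T1} needs no distributional assumption, while Theorems \ref{T2} and \ref{T3} use Gaussian predictors. Other designs, the limit law for growing groups, the regime $B^2\asymp d$, and logistic regression are left for further work.

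\appendix
\section{Technical Proofs}

Section \ref{A1} is deterministic and proves Theorem \ref{T1}. Section \ref{A2} collects Gaussian estimates, from which Theorems \ref{T2} and \ref{T3} are derived in Sections \ref{A3} and \ref{A4}. Supporting computations are in Appendix \ref{AB}.

\subsection{Basic Properties of Transport Plans}\label{A1}

Dividing $Y$ and $\beta$ by $\sigma_n$ does not change $R_n(\beta)$. We therefore assume $\sigma_n=1$, and write $b=\|\beta\|$ for the rescaled parameter.

Give $\Omega=\{1,\dots,n\}\times[0,1]$ the uniform probability, and write $\ip\cdot\cdot$ and $\|\cdot\|_2$ for the inner product and norm of $L^2(\Omega)$. For $w\in L^2(\Omega)$, the symbol $|w|$ means the pointwise absolute value. We embed $\R^n$ isometrically by identifying $v$ with the function $(i,s)\mapsto\sqrt n\,v_i$, and denote by $\bar w$ the orthogonal projection of $w$ on $\R^n$. The predictor $X$ and the residual $e$ are functions of $i$, so $e$ is now a unit vector of $\R^n$. The vector $\ip Xw\in\R^d$ is defined coordinatewise.

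A coupling of finite cost leaves $Y$ unchanged, and its displacement of $X$ can be realized as a function $\Delta:\Omega\to\R^d$. Hence
\begin{equation}\label{primal}
R_n(\beta)=\inf\Big\{\int_\Omega\|\Delta\|_*^2:\ \ip{X+\Delta}{e-\beta^T\Delta}=0\Big\}.
\end{equation}

\begin{lemma}\label{Lnec}
Suppose $\sqrt{R_n(\beta)}<\lambda$ and $\eta:=\lambda b<1$. Then there are $r$ and $M\ge0$ in $L^2(\Omega)$, with $\|M\|_2\le\lambda$ and $|r-e|\le bM$, such that $w=r/\|r\|_2$ satisfies
\[
\ip ew\ge\sqrt{1-\eta^2},\qquad\|\ip Xw\|_*\le\ip M{|w|}\le\lambda.
\]
\end{lemma}

\begin{proof}
Take a feasible $\Delta$ of cost at most $\lambda^2$, and set $M=\|\Delta\|_*$ and $r=e-\beta^T\Delta$. Since $\|r-e\|_2\le\eta<1$, the angle between $r$ and $e$ is acute and has sine at most $\eta$. Feasibility gives $\ip Xw=-\ip\Delta w$, which proves the second claim.
\end{proof}

\begin{lemma}\label{Lsuf}
Let $b>0$ and $\|w\|_2=1$. Put $y=\ip Xw$ and $u=e-\ip ew w$, and suppose $\|y\|_*\le\lambda$.
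\begin{enumerate}
\item[(i)] For any norm, $\sqrt{R_n(\beta)}\le\lambda+\|u\|_2/b$.
\item[(ii)] For the norm \eqref{norm}, suppose $A:=\lambda b-\sum_j|\beta_j||y_j|>0$. If $u'\perp w$ and $|u'|\le A|w|$ pointwise, then $\sqrt{R_n(\beta)}\le\lambda+\|u-u'\|_2/b$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $v^0$ with $\beta^Tv^0=1$ and $\|v^0\|_*=1/b$. In case (i) put $u'=0$ and $v=v^0$. In case (ii) put
\[
v_j=\frac{\lambda\sqrt{g_j}-|y_j|}{A}\,\frac{\beta_j}{|\beta_j|}\qquad(v_j=0\text{ if }\beta_j=0),
\]
so that $\beta^Tv=1$. Let $\Delta=-wy+u'v+(u-u')v^0$. Then $e-\beta^T\Delta=(\ip ew+\beta^Ty)w$ and $\ip{X+\Delta}w=0$, so $\Delta$ is feasible in \eqref{primal}. In both cases $\|-wy+u'v\|_*\le\lambda|w|$ pointwise. Minkowski's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
If $\beta=0$, then $w=e$ in Lemma \ref{Lnec}, so $R_n\ge\lambda_1^2$. Equality is attained by $\Delta=-e\ip Xe$.

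Let $\beta\neq0$. The minimax theorem gives
\[
V(\lambda)=\max\big\{\ip ew:\ w\in\R^n,\ \|w\|_2\le1,\ \|\ip Xw\|_*\le\lambda\big\}.
\]
Suppose $\lambda>\sqrt{R_n}$. If $\lambda b\ge1$, then $D(\lambda)\le\lambda b$ trivially. Otherwise the same inequality follows by inserting $\bar w$ from Lemma \ref{Lnec} into the last display. Thus $\lambda\ge\lambda_0$.

For the upper bound, take a maximizer in that display. Add to it a multiple of $\operatorname{sign}(s-\frac12)$ so that its norm becomes one. This changes neither $\ip ew$ nor $\ip Xw$, and Lemma \ref{Lsuf}(i) applies with $\|u\|_2=D(\lambda)$. The last inequality of the theorem follows on taking $\lambda=\lambda_0$, $\lambda_1$ and $0$.
\end{proof}

\subsection{Gaussian Estimates}\label{A2}

We now assume the model of Section \ref{S3}, take $\beta=\beta^*$, and write $T=\sqrt{nR_n(\beta^*)}$. We abbreviate ``with probability tending to one'' to w.h.p., and pass to subsequences whenever convenient.

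Realize the standardized errors as one i.i.d.\ sequence and condition on it. By the strong law, for almost every such sequence we have $b=(1+o(1))B$, and the coordinates of the unit vector $e$ satisfy
\begin{equation}\label{err}
\max_i|e_i|\to0,\qquad\sqrt{\frac2{\pi n}}\sum_i|e_i|\to\kappa.
\end{equation}
It suffices to prove the limit statements conditionally on such a sequence.

Write the design matrix as $\G\Sigma^{1/2}$, where $\G$ has i.i.d.\ standard Gaussian entries. Then $\sqrt n\ip Xw=\Sigma^{1/2}\G^T\bar w$. Let $e^\perp$ be the orthogonal complement of $e$ in $\R^n$. The vector $Z=\G^Te$ is standard Gaussian and independent of the restriction of $\G^T$ to $e^\perp$. Define
\begin{gather*}
W=\Sigma^{1/2}Z,\qquad\C=\{z:\|\Sigma^{1/2}z\|_*\le1\},\qquad H(t)=\dist(Z,t\C),\\
S(t)=\sum_j\big(|W_j|-\sqrt{g_j}\,t\big)_+^2,\qquad
K_\eps(t)=\Big\{z\in t\C:\sum_j|\beta_j||(\Sigma^{1/2}z)_j|\le\eps bt\Big\}.
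\end{gather*}
Here $\sqrt{S(t)}$ is the Euclidean distance from $W$ to the dual ball of radius $t$, so it is a $\sqrt\Lambda$-Lipschitz function of $Z$. Using the Gaussian Poincar\'e inequality for the last relation, we get
\begin{equation}\label{HS}
\E S(t)=F(t),\qquad\Lambda^{-1}S(t)\le H(t)^2\le\Lambda S(t),\qquad\sqrt{S(t)}=\sqrt{F(t)}+O_P(1).
\end{equation}
The density $q$ of $\chi_g$ satisfies $-q'(x)/q(x)=x-(g-1)/x$. Differentiating $\E(\chi_g-\tau)_+^2=\int_0^\infty y^2q(\tau+y)\,dy$ therefore gives
\begin{equation}\label{steep}
-F'(t)\ge g_0(t-1/t)F(t),\qquad t\ge1.
\end{equation}

\begin{lemma}\label{LG}
Let $K\subset\R^d$ and $\mathcal P\subset e^\perp$ be deterministic, nonempty, compact and convex.
\begin{enumerate}
\item[(i)] There is a standard Gaussian vector $h$ in $e^\perp$ with the following property. If $Z\notin K$, every $p\in e^\perp$ with $\G^T(e+p)\in K$ satisfies $\dist(Z,K)\le\ip hp$.
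\item[(ii)] Let $h\in e^\perp$ and $Z'\in\R^d$ be standard Gaussian, with $Z,Z',h$ independent. For any event $\mathcal E$ determined by $Z$,
\begin{multline*}
\Pr\big(\mathcal E,\ \G^T(e+p)\notin K\text{ for all }p\in\mathcal P\big)\\
\le2\Pr\big(\mathcal E,\ \dist(Z+\|p\|_2Z',K)>\ip hp\text{ for all }p\in\mathcal P\big).
\end{multline*}
\item[(iii)] For $0\le\ell\le1$, the distances from $Z+\ell Z'$ to $K_\eps(t)$ and to $t\C$ are equal with probability at least $1-2/(\eps t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\zeta$ be the unit vector pointing to $Z$ from its projection on $K$, or a fixed unit vector if $Z\in K$. Let $h$ be the projection of $-\G\zeta$ on $e^\perp$. Given $Z$, it is standard Gaussian. If $Z\notin K$, every $z\in K$ satisfies $\zeta^T(Z-z)\ge\dist(Z,K)$. Take $z=Z+\G^Tp$.

(ii) We use the convex Gaussian min-max theorem \cite[Theorem II.1 and inequality (21)]{TOH}. Let $p$ and $\zeta$ range over compact convex sets, let $\psi$ be continuous and convex-concave, and let $\G'$ be a standard Gaussian matrix. The theorem states that, for all $c$,
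\begin{multline*}
\Pr\Big(\min_p\max_\zeta\{\zeta^T\G'p+\psi(p,\zeta)\}>c\Big)\\
\le2\Pr\Big(\min_p\max_\zeta\{\|p\|_2\zeta^TZ'-|\zeta|\ip hp+\psi(p,\zeta)\}\ge c\Big).
\end{multline*}
Apply it given $Z$, with $p\in\mathcal P$, $|\zeta|\le1$ and $\psi=\min_{z\in K}\zeta^T(Z-z)$. The first min-max equals $\min_p\dist(\G^T(e+p),K)$. The second is at most $\min_p(\dist(Z+\|p\|_2Z',K)-\ip hp)_+$. Let $c\downarrow0$ and integrate over $\mathcal E$.

(iii) The case $b=0$ is trivial. The Euclidean projection $\Pi$ on $t\C$ is odd and $1$-Lipschitz, and the rows of $\Sigma^{1/2}$ have length one. By the Poincar\'e inequality, each coordinate of $\Sigma^{1/2}\Pi(Z+\ell Z')$ has second moment at most $2$. Hence
\[
\E\sum_j|\beta_j|\,\big|(\Sigma^{1/2}\Pi(Z+\ell Z'))_j\big|\le2b.
\]
By Markov's inequality, $\Pi(Z+\ell Z')\in K_\eps(t)$ with the stated probability.
\end{proof}

\subsection{Proof for the Leading Order}\label{A3}

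\begin{proof}[Proof of Theorem \ref{T2}]
We prove \eqref{first} here. The formula for equal groups is derived in Section \ref{B2}. Put $\omega_n=bt_n/\sqrt n$. We must show that $T\sqrt{1+\omega_n^2}/t_n\to1$ in probability.

We may assume $\omega_n\to\omega\in[0,\infty]$. In case (b) we may also assume $t_n\to t_\infty<\infty$, since otherwise (a) applies, and then $\omega=0$. Fix $\eps\in(0,1/2)$. We first check that
\begin{equation}\label{sharp}
F(t_n)\to\infty,\qquad\frac{F((1+\eps)t_n)}{F(t_n)}\to0,\qquad\frac{F((1-\eps)t_n)}{F(t_n)}\to\infty.
\end{equation}
In case (a) this follows from the definition of $t_n$ and \eqref{steep}. In case (b), Jensen's inequality and $\E\chi_g\ge\sqrt{g-1}$ give $\liminf F(t)/d>0$ for each fixed $t<1$. Since $F(t_n)=o(d)$, we have $t_\infty\ge1$. The first two limits follow as in case (a), and so does the third if $t_\infty>1$. If $t_\infty=1$, the third follows from the lower bound just noted.

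\emph{Lower bound.} Suppose $T<t:=(1-\eps)t_n/\sqrt{1+\omega_n^2}$. Lemma \ref{Lnec} with $\lambda=t/\sqrt n$ gives $w$ with $\ip ew\ge(1+\omega_n^2)^{-1/2}$. Then $p=\bar w/\ip ew-e$ belongs to $e^\perp$, has norm at most $\omega_n$, and satisfies $\G^T(e+p)\in(1-\eps)t_n\C$. By Lemma \ref{LG}(i),
\[
H((1-\eps)t_n)\le\omega_n\|h\|_2=O_P\big(\sqrt{F(t_n)}\big).
\]
By \eqref{HS} and \eqref{sharp}, the probability of this inequality tends to zero.

\emph{Upper bound.} If $\omega=\infty$, the bound $T\le\sqrt n/b$ of Theorem \ref{T1} suffices. Let $\omega<\infty$, and put $s=(1+\eps)t_n$ and $s'=(1+2\eps)t_n$. Let $K=K_\eps(s')$ in case (a) and $K=s'\C$ in case (b). We claim that, for some deterministic $\ell=o(\omega_n)$, w.h.p.\ there is $p\in e^\perp$ with
\begin{equation}\label{claim}
\|p\|_2\le\ell,\qquad\G^T(e+p)\in K.
\end{equation}

If $B^2\le g_0$, then $\|W\|_*\le s+\sqrt{S(s)/g_0}=s+o_P(t_n)$ by \eqref{sharp}. So $p=0$ and $\ell=0$ work, by Lemma \ref{LG}(iii) in case (a). This also settles the upper bound for $b=0$, where $T=\|W\|_*$.

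If $B^2>g_0$, then $\sqrt{F(s)}=o(\sqrt n\,\omega_n)$. Choose $\ell=o(\omega_n)$ with $\sqrt{F(s)}=o(\sqrt n\,\ell)$. Since $Z+\ell Z'$ has the law of $\sqrt{1+\ell^2}\,Z$ and $\ell\to0$, we obtain
\[
\dist(Z+\ell Z',K)=O_P\big(\sqrt{F(s)}\big)=o_P(\ell\|h\|_2),
\]
again using Lemma \ref{LG}(iii) in case (a). Now \eqref{claim} follows from Lemma \ref{LG}(ii), with $\mathcal P$ the ball of radius $\ell$ and the test point $p=\ell h/\|h\|_2$.

Put $w^0=(e+p)/\|e+p\|_2$. Then $\|e-w^0\|_2\le\ell$, and $\sqrt n\,\ell/b=o(t_n)$. If $\omega=0$, Lemma \ref{Lsuf}(i) gives $T\le s'+o(t_n)$, as required.

If $\omega>0$, we are in case (a), and we split the mass of each observation. Choose distinct $\nu,\eta>0$ with $\nu^2+\eta^2=1$ and $(1-2\eps)\omega\le\eta/\nu<(1-\eps)\omega$. Let $\vartheta$ be a function of the second coordinate of $\Omega$ that takes the values $1/(\nu\pm\eta)$ with probabilities $(\nu\pm\eta)^2/2$. Its mean is $\nu$ and its second moment is one. Set
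\[
w=\vartheta w^0,\qquad u'=w^0-\nu w,\qquad\lambda=\nu s'/\sqrt n.
\]
Then $\|w\|_2=1$, $u'\perp w$, $|u'|=\eta|w|$ and $\ip Xw=\nu\ip X{w^0}$. By \eqref{claim}, we have $\|\ip Xw\|_*\le\lambda$ and $A\ge(1-\eps)\lambda b\ge(1-\eps)\nu\omega_n>\eta$ for large $n$. Moreover, $u-u'$ is the projection of $e-w^0$ on the orthogonal complement of $w$. Lemma \ref{Lsuf}(ii) gives
\[
T\le\nu s'+o(t_n)\le\frac{(1+2\eps)t_n}{\sqrt{1+(1-2\eps)^2\omega^2}}+o(t_n).
\]
Letting $\eps\downarrow0$ proves \eqref{first}.
\end{proof}

\subsection{Proof for the Limit Law}\label{A4}

Here all groups have the same fixed size $g$. For a deterministic $t\to\infty$, write $\tau=\sqrt g\,t$ and $\pi_\tau=\Pr(\chi_g>\tau)$. The form of the chi density gives
\begin{equation}\label{tail}
\pi_\tau\sim\frac{(\tau^2/2)^{g/2-1}e^{-\tau^2/2}}{\Gamma(g/2)},\qquad
\E(\chi_g-\tau)_+^k\sim\frac{k!\,\pi_\tau}{\tau^k},\qquad F(t)\sim\frac{2m\pi_\tau}{\tau^2}.
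\end{equation}
The main step reduces the transport problem to a comparison of $H(t)$ with $\kappa bt$.

\begin{proposition}\label{P1}
Let $t\to\infty$ and $\eta=bt/\sqrt n$. Suppose that $\eta t\to0$ and $\sqrt{F(t)}\asymp bt+1/t$. Then, for each $\eps\in(0,1)$,
\[
\Pr\big(T>t,\ H(t)\le(1-\eps)\kappa bt\big)\to0,\qquad
\Pr\big(T<t,\ H(t)>(1+\eps)\kappa bt\big)\to0.
\]
\end{proposition}

\begin{proof}
If $b=0$, then $T=\|W\|_*$ and both events are empty. Assume $b>0$ and put $\lambda=t/\sqrt n$.

\emph{Step 1: stability of $H$.} The function $f(s)=\E H(s)$ is nonnegative, convex and nonincreasing. Its Lipschitz constant on $[t-1/t,\infty)$ is therefore at most $tf(t-2/t)$, which is $O(t\sqrt{F(t)})$ by \eqref{HS} and \eqref{tail}. The hypotheses give $\eta^2t=o(1/t)$ and $\eta^2t^2\sqrt{F(t)}=o(bt)$. Hence $f(s)-f(t)=o(bt)$ whenever $s=t(1+O(\eta^2))$. With $\nu=\sqrt{1-\eta^2}$, the monotonicity of $H$ and Markov's inequality yield
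\begin{equation}\label{st1}
H(t)=H(t/\nu)+o_P(bt).
\end{equation}
Next let $0\le\ell\le\eta$, and let $\zeta$ be a measurably chosen subgradient of $\dist(\cdot,t\C)$ at $Z$, so that $|\zeta|\le1$. The variable $\dist(Z+\ell Z',t\C)-H(t)-\ell\zeta^TZ'$ is nonnegative. Its mean is
\[
\sqrt{1+\ell^2}\,f\big(t/\sqrt{1+\ell^2}\big)-f(t)=o(bt).
\]
Also $\ell\zeta^TZ'=O_P(\eta)=o_P(bt)$. By Lemma \ref{LG}(iii), uniformly in deterministic $\ell\in[0,\eta]$,
\begin{equation}\label{st2}
\dist\big(Z+\ell Z',K_{\eps/4}(t)\big)=H(t)+o_P(bt).
\end{equation}

Finally, a standard Gaussian vector in $e^\perp$ can be written as $h=h^\circ-\ip{h^\circ}ee$, with $h^\circ$ standard Gaussian in $\R^n$. The sum $\sum_i|h_i^\circ e_i|$ has variance at most one, and differs from $\ip{|h|}{|e|}$ by at most $|\ip{h^\circ}e|$. By \eqref{err},
\begin{equation}\label{width}
\sum_i|h_i^\circ e_i|=(\kappa+o_P(1))\sqrt n,\qquad\ip{|h|}{|e|}=(\kappa+o_P(1))\sqrt n.
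\end{equation}

\emph{Step 2: the first limit.} Let $c=(1-\eps/2)\eta$ and $\mathcal P=\{p\in e^\perp:|p_i|\le c|e_i|\text{ for all }i\}$. Put $s_i=\operatorname{sign}(h_i^\circ e_i)$ and $\bar s=\sum_ie_i^2s_i$. Then $\E\bar s^2\le\max_ie_i^2\to0$. The test point
\[
p_i=c\,e_i\,\frac{s_i-\bar s}{1+|\bar s|}
\]
lies in $\mathcal P$, has norm at most $\eta$, and is independent of $(Z,Z')$. By \eqref{width}, it satisfies $\ip hp=(1-\eps/2+o_P(1))\kappa bt$.

Apply Lemma \ref{LG}(ii) with $K=K_{\eps/4}(t)$ and $\mathcal E=\{H(t)\le(1-\eps)\kappa bt\}$. By \eqref{st2}, the right-hand side there tends to zero. So on $\mathcal E$, outside an event of vanishing probability, some $p\in\mathcal P$ has $\G^T(e+p)\in K_{\eps/4}(t)$.

For this $p$ take $w=(e+p)/\|e+p\|_2$ in Lemma \ref{Lsuf}. Then $\|y\|_*\le\lambda$ and $A\ge(1-\eps/4)\eta$. Moreover,
\[
u=\frac{\|p\|_2^2\,e-p}{1+\|p\|_2^2},\qquad\text{so}\qquad|u|\le\frac{c(1+c)}{1-c}|w|\le A|w|
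\]
for large $n$. Lemma \ref{Lsuf}(ii) with $u'=u$ gives $T\le t$.

\emph{Step 3: the second limit.} Suppose $T<t$, and take $r,M,w$ from Lemma \ref{Lnec}. The vector $p=\bar w/\ip ew-e\in e^\perp$ satisfies
\begin{equation}\label{memb}
\|p\|_2\le\frac\eta\nu,\qquad\G^T(e+p)\in\frac{\sqrt n\ip M{|w|}}{\nu}\,\C\subset\frac t\nu\,\C.
\end{equation}
Fix $\gamma\in(0,1)$. By \eqref{steep}, $F((1-\gamma/2)t)\ge e^{c't^2}F(t)$ for some $c'>0$ and all large $n$. Thus $H((1-\gamma/2)t)/(1+bt)\to\infty$ in probability, by \eqref{HS}. On the other hand, $\|h\|_2\eta/\nu=O_P(bt)$. So Lemma \ref{LG}(i) shows that w.h.p.\ no $p\in e^\perp$ of norm at most $\eta/\nu$ has $\G^T(e+p)\in(1-\gamma/2)t\C$.

On that event, \eqref{memb} forces $\ip M{|w|}\ge(1-\gamma)\lambda$ for large $n$. Consequently $\|M-\lambda|w|\|_2^2\le2\gamma\lambda^2$. Since $\|w-e\|_2\le2\eta$, we get
\[
\big\|M-\lambda|e|\big\|_2\le\lambda\big(\sqrt{2\gamma}+2\eta\big).
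\]
Apply Lemma \ref{LG}(i) again, now with $K=(t/\nu)\C$. Either $H(t/\nu)=0$, or
\begin{align*}
H(t/\nu)&\le\ip hp=\frac{\ip h{r-e}}{\ip er}\le\frac{b\ip{|h|}M}{1-\eta}\\
&\le\frac\eta{1-\eta}\Big(\ip{|h|}{|e|}+\big(\sqrt{2\gamma}+2\eta\big)\|h\|_2\Big)
=\big(\kappa+\sqrt{2\gamma}+o_P(1)\big)bt.
\end{align*}
Choose $\gamma$ with $\sqrt{2\gamma}<\eps\kappa$ and use \eqref{st1}.
\end{proof}

It remains to find the law of $H(t)$. The next lemma is proved in Section \ref{B1}.

\begin{lemma}\label{LH}
Let $t\to\infty$.
\begin{enumerate}
\item[(i)] If $m\pi_\tau\to e^{-x/2}$, then $\tau^2H(t)^2$ converges in law to $\sum_{i\le N_x}E_i^2$, and $\Pr(H(t)=0)\to\Pr(N_x=0)$.
\item[(ii)] If $m\pi_\tau\to\infty$, then $\tau^2H(t)^2/(2m\pi_\tau)\to1$ in probability.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{T3}]
Fix $x\in\R$. Define $t$ by $\tau^2=a_n+x$ in case (i), and by $\tau^2=a_n-2\log(\theta_n^2/2)+x$ in case (ii).

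In both cases $\tau^2=2L+O(\log L)$. Indeed, if $B\le1$, then $L=\log m+O(1)$, and in case (ii) $\log\theta_n=O(\log L)$. If $B>1$, we are in case (ii) and $L=\log(m/B^2)+O(1)$. By \eqref{tail},
\[
m\pi_\tau\to e^{-x/2}\quad\text{in case (i)},\qquad m\pi_\tau\sim e^{-x/2}\theta_n^2/2\quad\text{in case (ii)}.
\]
Furthermore, $\tau\kappa bt=(1+o(1))\theta_n$ and $\eta t=O(BL/\sqrt n)\to0$. We also have $\sqrt{F(t)}\asymp(1+\theta_n)/t\asymp bt+1/t$. Hence Proposition \ref{P1} applies.

In case (ii), Lemma \ref{LH} gives $H(t)/(\kappa bt)\to e^{-x/4}$ in probability. So w.h.p.\ $T\le t$ if $x>0$, and $T\ge t$ if $x<0$. This is the assertion, because $gT^2=gnR_n(\beta^*)$.

In case (i), the sum $\sum_{i\le N_x}E_i^2$ has no atom except at zero. Proposition \ref{P1} and Lemma \ref{LH}, with $\eps\downarrow0$, give
\[
\liminf\Pr(T\le t)\ge\Psi_\theta(x)\ge\limsup\Pr(T<t).
\]
When $\theta=0$, the first inequality uses the statement about $\Pr(H(t)=0)$. Since $x$ is arbitrary and $\Psi_\theta$ is continuous, convergence in law follows. The formulas for $\delta_n^*$ follow by taking quantiles.
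\end{proof}

\section{Additional Materials}\label{AB}

\subsection{Technical Results for Correlated Predictors}\label{B1}

\begin{proof}[Proof of Lemma \ref{LH}]
Constants $C$ below do not depend on $n$. For $j\ne k$, let $\rho_{jk}$ be the operator norm of the block $\Sigma_{jk}$. The assumption on the spectrum gives
\[
\rho_{jk}\le\rho:=1-1/\Lambda,\qquad\sum_{k\ne j}\rho_{jk}^2\le g\Lambda^2.
\]
Write $S=S(t)$. We first show that
\begin{equation}\label{univ}
H(t)=\sqrt S+o_P\big(\sqrt{F(t)}\big).
\end{equation}

\emph{Step 1: a deterministic bound.} Let $\zeta_j=(1-\tau/|W_j|)_+W_j$, so that $|\zeta|^2=S$. Put
\[
\xi=(\Sigma-I)\zeta,\qquad Q=\sum_j|\xi_j|^2\,\mathbf 1\{|W_j|+|\xi_j|>\tau\}.
\]
If $S=0$, then $H(t)=0$. Otherwise $|\zeta^T\xi|\le\sqrt{SQ}$ shows that $|\Sigma^{1/2}\zeta|$ is within $\sqrt Q$ of $\sqrt S$. Every $z\in t\C$ has $\zeta^T\Sigma^{1/2}z\le t\|\zeta\|$, and $\zeta^TW-t\|\zeta\|=S$. Therefore
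\[
H(t)\ge S/|\Sigma^{1/2}\zeta|\ge\sqrt S-\sqrt Q.
\]
In the other direction, $|W_j-\zeta_j|=\min(|W_j|,\tau)$ gives $\sum_j(|(W-\Sigma\zeta)_j|-\tau)_+^2\le Q$. Hence
\[
H(t)\le|\Sigma^{1/2}\zeta|+\dist(Z-\Sigma^{1/2}\zeta,t\C)\le\sqrt S+(1+\sqrt\Lambda)\sqrt Q.
\]
By \eqref{tail}, it suffices for \eqref{univ} that each summand of $Q$ have mean $o(\pi_\tau/\tau^2)$, uniformly in $j$.

\emph{Step 2: the mean of $Q$.} The vector $\xi_j=\sum_{k\ne j}\Sigma_{jk}\zeta_k$ is an odd Lipschitz function of $W$. The Jacobian of $W_k\mapsto\zeta_k$ has operator norm at most $\mathbf 1\{|W_k|>\tau\}$. So each coordinate of $\xi_j$ has squared gradient at most
\[
J_j=\sum_{k\ne j}\rho_{jk}^2\,\mathbf 1\{|W_k|>\tau\}\le C.
\]
We use the Gaussian moment inequality $\E|f(Z)-\E f(Z)|^6\le C\,\E|\nabla f(Z)|^6$ of \cite{Pi}. It gives $\E|\xi_j|^6\le C\,\E J_j^3\le C\pi_\tau$. For any fixed $\eps>0$, it follows that
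\begin{equation}\label{Q1}
\E\big[|\xi_j|^2\mathbf 1\{|\xi_j|>\eps\tau\}\big]=O(\pi_\tau/\tau^4).
\end{equation}

Next write $W_k=\Sigma_{kj}W_j+U_k$ for $k\ne j$. Here $U$ is centered Gaussian and independent of $W_j$. Its covariance is at most $\Lambda I$, and each $U_k$ has covariance at most $I$. For $z\in\R^g$ and $0\le s\le1$,
\[
\Pr(|W_k|>\tau\mid W_j=sz)\le\Pr(\chi_g>\tau-\rho|z|)=:\pi(z).
\]
By the Poincar\'e inequality, each coordinate of $\xi_j$ has conditional variance at most $C\pi(z)$ given $W_j=z$. The function $s\mapsto\E[\xi_j\mid W_j=sz]$ vanishes at zero, and its derivative has length at most $\sum_{k\ne j}\rho_{jk}^2|z|\pi(z)$. Thus
\[
\E\big[|\xi_j|^2\mid W_j=z\big]\le C(1+|z|^2)\pi(z).
\]
Fix $\gamma\in(1,1/\rho)$, and then $\eps\in(0,1)$ with $(1-\gamma\rho)^2+(1-\eps)^2>1$. Splitting at $|W_j|=\gamma\tau$ gives
\[
\E\big[|\xi_j|^2\mathbf 1\{|W_j|>(1-\eps)\tau\}\big]
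\le C\tau^2\big(\pi_{(1-\gamma\rho)\tau}\,\pi_{(1-\eps)\tau}+\pi_{\gamma\tau}\big)=o(\pi_\tau/\tau^2).
\]
Together with \eqref{Q1}, this proves \eqref{univ}.

\emph{Step 3: part (ii).} The function $\psi(z)=(|z|-\tau)_+^2$ is radial, so its Hermite expansion has no linear term. Rotating $W_j$ and $W_k$ to make $\Sigma_{jk}$ diagonal, we obtain $|\operatorname{Cov}(\psi(W_j),\psi(W_k))|\le\rho_{jk}^2\,\E\psi(W_j)^2$. By \eqref{tail}, $\Var S\le Cm\pi_\tau/\tau^4=o(F(t)^2)$. Part (ii) now follows from \eqref{univ}.

\emph{Step 4: part (i).} Here $\tau^2\sim2\log m$. Put $y_j=\tau(|W_j|-\tau)$. By \eqref{tail}, $m\Pr(y_j>y)\to e^{-x/2}e^{-y}$. If $\Sigma=I$, the points $y_j$ are independent and converge to a Poisson process of intensity $e^{-x/2}e^{-y}\,dy$.

For general $\Sigma$, we compare Laplace functionals. Let $\phi\ge0$ be smooth with compact support, and let $\Phi(W)=\exp(-\sum_j\phi(y_j))$. For large $n$, the mixed second derivatives of $\Phi$ in two distinct blocks $j,k$ are bounded by $C\tau^2\mathbf 1\{|W_j|>\tau-1,\,|W_k|>\tau-1\}$. Under the covariance $I+s(\Sigma-I)$, $0\le s\le1$, the pair $(W_j,W_k)$ has covariance at most $(1+\rho_{jk})I$. Differentiating in $s$ and using Gaussian integration by parts gives
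\[
|\E_\Sigma\Phi-\E_I\Phi|\le C\tau^2\sum_{j\ne k}\rho_{jk}\Pr\Big(\chi_{2g}^2>\frac{2(\tau-1)^2}{1+\rho_{jk}}\Big)
\le m^{o(1)}\sum_{j\ne k}\rho_{jk}\,m^{-2/(1+\rho_{jk})}.
\]
Since $\sum_{k\ne j}\rho_{jk}\le C\sqrt m$, the pairs with $\rho_{jk}\le1/4$ contribute at most $m^{3/2-8/5+o(1)}$. There are $O(m)$ other pairs, and they contribute at most $m^{1-2/(1+\rho)+o(1)}$. Both bounds tend to zero, so the Poisson limit holds for $\Sigma$ as well.

Finally, $\Pr(\max_jy_j>y)\le e^{-x/2-y}+o(1)$, so large points can be truncated. Hence the number of positive points converges in law to $N_x$, and $\tau^2S=\sum_j(y_j)_+^2$ converges in law to $\sum_{i\le N_x}E_i^2$. Since $H(t)=0$ exactly when $S=0$, part (i) follows from \eqref{univ}.
\end{proof}

\subsection{The Root $t_n$ for Equal Groups}\label{B2}

We complete the proof of Theorem \ref{T2}. Put $I(x)=x-1-\log x$ and $\varphi(\tau)=\E(\chi_g-\tau)_+^2$. The equation for $t_n$ is
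\begin{equation}\label{root}
\varphi(\sqrt g\,t_n)=gt_n^2e^{-L}.
\end{equation}
Let $L\to\infty$. Along subsequences with $g$ bounded, \eqref{root} forces $t_n\to\infty$. Along those with $g\to\infty$, the argument after \eqref{sharp} gives $\liminf t_n\ge1$. Thus $gt_n^2\to\infty$.

For $t\ge1$ and $\tau=\sqrt g\,t$, the chi density satisfies
\[
q(\tau)=q(\sqrt g)\,t^{-1}e^{-gI(t^2)/2},\qquad e^{-\tau y-y^2/2}\le\frac{q(\tau+y)}{q(\tau)}\le e^{-y^2/2}\quad(y\ge0).
\]
By Stirling's formula, $q(\sqrt g)\asymp1$. Hence $\log\varphi(\tau)=-gI(t^2)/2+O(\log(2gt^2))$, uniformly in $g$ and $t\ge1$.

If $t_n\ge1$, then \eqref{root} gives $I(t_n^2)=2L/g+o(t_n^2)$, which is the claimed equivalence. If $t_n<1$, then $t_n\to1$, and \eqref{root} gives $\varphi(\sqrt g)\le ge^{-L}$. So $L=O(\log g)$, and the root of $I(x)=2L/g$ tends to one as well.

Finally, if $L/g\to\infty$, then $t_n^2\sim2L/g$ and (a) holds. Along subsequences with $L/g$ bounded we have $g\to\infty$, and (b) holds when $B^2=o(n)$. \qed

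\subsection{Proof for the Data-Driven Rule}

\begin{proof}[Proof of Corollary \ref{C1}]
We return to the original scale. Since $L\le\log m$, we have $g=o(\log m)$, and a union bound gives $\lambda_1\le\lambda^\circ/2$ w.h.p. The optimality of $\hat\beta$ and the Cauchy--Schwarz inequality give
\[
\sigma_n-\lambda_1\|\hat\beta-\beta^*\|\le\hat\sigma\le\sigma_n+\lambda^\circ\big(\|\beta^*\|-\|\hat\beta\|\big).
\]
Hence, w.h.p., $\|\hat\beta\|\le3\|\beta^*\|$ and $|\hat\sigma-\sigma_n|\le2\lambda^\circ\|\beta^*\|=o(\sigma)$. The logarithm in $\hat\delta$ is therefore at least $L-\log16$ w.h.p. Under the additional hypothesis it equals $L+O_P(1)$. Since $B^2L=o(gn)$, Theorem \ref{T2} shows that both $R_n(\beta^*)$ and $\delta_n^*$ are asymptotic to $2L/(gn)$. Both claims follow.
\end{proof}

\end{document}
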